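# Kernel and Tensor Heavy Hitters up to Permutations: Algorithms and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study heavy hitters of a streamed tensor $v\in\mathbb{R}^{d^p}$ when indices that differ by a permutation count as one feature. Mahankali and Woodruff (NeurIPS 2021) handle this at a cost of up to $p^{\Theta(p)}$, and ask whether polynomial space suffices for kernel classification. We show that polynomial space and time suffice, for all low-rank inputs, when the weight of a feature is the $\ell_2$ norm of its entries.

We then show where this improvement stops. Suppose the $N$ entries of a feature are instead added and divided by $N^s$, and heaviness is measured in the resulting vector. For polynomial kernel updates, every fixed $s$ has an efficient sketch. For general rank-one updates, $s=0$ is the only tractable choice unless NP = RP. For every other $s$, including orthogonal symmetrization ($s=1/2$) and averaging ($s=1$), a factor $2^p$ in running time suffices, and $2^{o(p)}$ is impossible under randomized Gap-ETH. We also prove an unconditional exponential lower bound for $s\neq0$ against linear sketches whose rows have low rank across the middle of the tensor.

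## 1 Introduction

A classifier for the degree-$p$ polynomial kernel has one weight for each tuple in $[d]^p$, but its features are monomials. The weight of one monomial is spread over up to $p!$ tuples, so searching for large entries can miss it. For example, let $x=(1,1)/\sqrt2$ and let $p$ be even. Every entry of the unit vector $x^{\otimes p}$ equals $2^{-p/2}$, yet the entries belonging to $x_1^{p/2}x_2^{p/2}$ have norm $\Theta(p^{-1/4})$.

For $\alpha\in\mathbb{N}^d$ with $\sum_i\alpha_i=p$, the *orbit* $O_\alpha\subset[d]^p$ is the set of tuples in which each $i$ occurs $\alpha_i$ times. Its size is $N_\alpha=p!/\alpha!$, where $\alpha!=\prod_i\alpha_i!$. Write $v_\alpha$ for the restriction of $v$ to $O_\alpha$. We consider two ways of treating an orbit as one feature.

**Problem 1** (Heavy Orbits)**.** *Given $v\neq0$, output a list of size $O(1/\varepsilon^2)$ containing every $\alpha$ with $\|v_\alpha\|_2\ge\varepsilon\|v\|_2$.*

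**Problem 2** ($s$-Merged Heavy Hitters)**.** *Fix a rational $s$, and define $u=M_s(v)$ by*
$$u_\alpha=N_\alpha^{-s}\sum_{i\in O_\alpha}v_i .$$
*Given that $u\ne0$, output a list of size $O(1/\varepsilon^2)$ containing every $\alpha$ with $|u_\alpha|\ge\varepsilon\|u\|_2$. In the point query version, estimate a given $u_\alpha$ to within $\varepsilon\|u\|_2$.*

The vector $M_0(v)$ lists the coefficients of the polynomial $\langle v,y^{\otimes p}\rangle$. The vector $M_{1/2}(v)$ is the orthogonal projection of $v$ onto symmetric tensors, written in an orthonormal basis, and $M_1(v)$ lists the orbit averages. For symmetric $v$, Problem 1 coincides with Problem 2 at $s=1/2$.

Mahankali and Woodruff [1] find the heavy *entries* of $v$ in space and time polynomial in $p$. To catch an orbit within Hamming distance $c$ of the diagonal, they run their algorithm at accuracy $\varepsilon/p^{c/2}$. They ask whether polynomial space is possible when $c=p$.

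We read their question as Problem 1, because $p^{c/2}$ is the square root of the bound $p^c$ on the orbit size. Their formal definition is in supplementary material that we have not consulted.

### 1.1 Our Contributions

The table gives the dependence of the running time on $p$.

| | Kernel updates $x^{\otimes p}$ | Updates $x^1\otimes\cdots\otimes x^p$ |
|---|---|---|
| Problem 1 | polynomial | polynomial |
| Problem 2, $s=0$ | polynomial | polynomial |
| Problem 2, $s\ne0$ | polynomial | NP-hard; $2^{\Theta(p)}$ under randomized Gap-ETH |

**Polynomial sketches.** In the five tractable cases we give one-pass linear sketches with $p/\varepsilon^2$ rows, up to logarithmic factors (Theorem 2.1). They yield the heavy orbits of the optimal classifier, for any smooth convex loss and any data order (Theorem 4.1). This answers the question of [1] as we read it.

**A dichotomy for merging.** For each $s\ne0$, Problem 2 is NP-hard under randomized reductions. This holds for every fixed $\varepsilon<1$, on tensors given as $O(p^2)$ rank-one terms, with no limit on space (Theorem 3.1). Thus merging can create a coordinate that carries 99% of the norm and is still hard to find, although the heavy entries and heavy orbits of the same tensor are easy to find. Under randomized Gap-ETH, the $2^p$ algorithm of Theorem 2.2, which rereads the current update, is optimal up to the constant in the exponent.

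**An unconditional lower bound.** Standard fast tensor sketches have rows of small rank when viewed as $d^{p/2}\times d^{p/2}$ matrices. For $s\neq0$, we show that the number of rows or their rank must be exponential, even for point query (Theorem 3.2).

### 1.2 Related work

**Heavy hitters for classifiers and tensors.** Tai et al. [2] introduced weight recovery for streamed classifiers, and [1] extended it to kernels and tensors using the sketch of Ahle et al. [3]. We know of no later work that removes the factor $p^{O(c)}$, and of no earlier lower bound in $p$ of the kind proved here for Problem 2.

**Algorithmic tools.** Our algorithms combine known ideas. Hashing into buckets comes from CountSketch [4]. Additive hashing of tuples is due to Pagh [5] and Pham and Pagh [6]. Wang et al. [7] use a shared hash function and complex signs for symmetric third-order tensors. Recovering large coefficients from evaluations goes back to Goldreich and Levin [8] and Mansour [9], and our case $s=0$ is essentially that idea. Encoding a set by its power sums is standard [10]. Our addition is to apply these tools to whole orbits, and to every normalization, at polynomial cost.

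**Hardness.** For rank-one $v$, the quantity $p!\,\|M_{1/2}(v)\|_2^2$ is the permanent of a Gram matrix. Meiburg [11] showed that such permanents are hard to approximate. That result does not settle Problem 2, which does not ask for the norm. Our reduction rewards unbalanced degree sequences, as does the minimum entropy orientation problem [12]. Its isolation step is an entropy version of the lemma of Mulmuley, Vazirani and Vazirani [13].

### 1.3 Preliminaries

**Definition 1.1** (Model)**.** *A rank-one update adds $x^1\otimes\cdots\otimes x^p$ to $v$. A kernel update adds a real multiple of $x^{\otimes p}$. The nonzero entries of the factors arrive one at a time. An algorithm with failure probability $\delta$ is* efficient *if its space, its query time and its time per arriving entry are* $\mathrm{poly}(\varepsilon^{-1}p\log(d/\delta))$.

Upper bounds count real words and arithmetic operations. Appendix A explains why the sketches also run in polynomial time on rational inputs in the bit model. Unmarked norms are Euclidean, and $y^\alpha=\prod_iy_i^{\alpha_i}$.

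Randomized Gap-ETH [14, 15] asserts that, for some $\eta>0$, randomized algorithms need time $2^{\Omega(n)}$ to distinguish satisfiable 3-CNFs with $n$ variables and $O(n)$ clauses from those of value at most $1-\eta$. The next statement follows from the PCP theorem [16], degree reduction [17], and the reduction from 3-SAT to Max-2-SAT [18]. The last two reductions have linear size.

**Theorem 1.2** (Gap Max-2-SAT)**.** *There are constants $\Delta\ge3$ and $0<c_0<c_1\le1$ with the following property. Consider 2-CNFs with $m$ clauses in which each variable occurs in at most $\Delta$ clauses. It is NP-hard to distinguish those in which $c_1m$ clauses can be satisfied from those in which at most $c_0m$ can. Under randomized Gap-ETH, this takes time $2^{\Omega(m)}$.*

## 2 Heavy Hitters up to Permutations in Polynomial Time

**Theorem 2.1** (Polynomial Sketches)**.** *Each of the following has an efficient algorithm that maintains a linear sketch with* $\varepsilon^{-2}p\cdot\mathrm{polylog}(dp/(\varepsilon\delta))$ *rows:*

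*(a) Problem 1, under rank-one updates;*

*(b) Problem 2 with $s=0$, under rank-one updates;*

*(c) Problem 2 with any fixed $s$, under kernel updates.*

*In cases (b) and (c), point query also has an efficient algorithm.*

We treat the three cases together. Let $u=(u_\alpha)$ be a vector divided into blocks. In case (a), $u=v$ and the blocks are the orbits. Otherwise $u=M_s(v)$ and the blocks are scalars. For a set $A$ of blocks, $u_A$ is $u$ with all other blocks set to zero.

We name the blocks by an additive code. Let $B=\lceil10^5/\varepsilon^2\rceil$, and choose a prime $P$ with $\max(p,B)<P\le2\max(p,B)$. Let $e\geq1$ be least with $P^e\ge d$, and identify $[d]$ with a subset of $\mathbb{F}_{P^e}$. Define
$$c(i)=(i,i^2,\dots,i^p)\in\mathbb{F}_{P^e}^{\,p}\cong\mathbb{F}_P^{\,pe},\qquad c(\alpha)=\sum_i\alpha_i\,c(i).$$
Since $P>p$, Newton's identities recover $\prod_i(X-i)^{\alpha_i}$ from $c(\alpha)$. Factoring [19] then recovers $\alpha$ in time $\mathrm{poly}(p,P,e)$. In particular, the code is injective.

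A *probe* is a random linear map $\Lambda$ with $O(1)$ output coordinates and two properties:

1. For every $u$, we have $\Pr[\|\Lambda u\|\le10\|u\|]\ge0.99$.
2. For every $u$ supported on one block, we have $\Pr[\|\Lambda u\|\ge\|u\|/2]\ge0.99$.

---

**Algorithm 1.** Write $c(\alpha)$ as $n_b=pe\lceil\log_2P\rceil$ bits. Run $O(\log(2/(\varepsilon\delta)))$ independent rounds of the following, and return every $\alpha$ decoded in more than half of them.

**function** INITIALIZATION()
- Draw $g\in\mathbb{F}_P^{pe}$ and $g_0\in\mathbb{F}_P$ uniformly, and draw $O(\log n_b)$ independent probes.
- Assign $\alpha$ to bucket $((\langle g,c(\alpha)\rangle+g_0)\bmod P)\bmod B$.
- Let $A(b,j,z)$ be the set of $\alpha$ in bucket $b$ whose $j$th code bit is $z$.

**function** UPDATE()
- Maintain $\Lambda u_{A(b,j,z)}$ for every probe $\Lambda$ and all $b,j,z$.

**function** QUERY()
- For each $b$ and $j$, let each probe vote for the $z\in\{0,1\}$ with the larger $\|\Lambda u_{A(b,j,z)}\|$.
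- For each $b$, decode the string of majority votes, discarding it if it is not a codeword.

---

The sets $A(b,j,z)$ can be exponentially large. Because the code is additive, however, restricting a rank-one tensor to one of them gives a sum of only $P^2$ complex rank-one tensors. This is what makes updates fast.

**Theorem 2.2** (General Merging)**.** *Suppose the factors of the current update can be read repeatedly. Then for every fixed $s$, Problem 2 under rank-one updates can be solved within the bounds of Theorem 2.1, except that the update time grows by a factor* $2^p\,\mathrm{poly}(p)$.

Both theorems are proved in Appendix A.

## 3 Lower Bounds for Merged Heavy Hitters

**Theorem 3.1** (Hardness for Every $s\neq0$)**.** *Fix $s\ne0$. Consider Problem 2 with $d\le p$, where $v$ is given as a sum of at most $2p^2+1$ rational rank-one tensors, of total bit length $L$. Consider randomized algorithms with success probability $2/3$ and unlimited space.*

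*(a) For each fixed $\varepsilon\in(0,1)$, no algorithm runs in time* $\mathrm{poly}(L)$*, unless* NP = RP.

*(b) Under randomized Gap-ETH, no algorithm runs in time* $2^{o(p)}\,\mathrm{poly}(L/\varepsilon)$.

Up to a common factor, merging multiplies the coefficient of $y^\alpha$ by $(\alpha!)^s$. When $s>0$, raising an exponent that is already large is therefore rewarded. When $s<0$, it is penalized. We encode a truth assignment by the choice of which variables have large exponents, and let each clause raise the exponent of one of its literals. The largest merged coordinate then encodes a nearly optimal assignment. A random rescaling makes that coordinate heavy.

Our second lower bound needs no complexity assumption. For even $p$, the *cut rank* of a linear functional on $\mathbb{R}^{d^p}$ is its rank as a matrix indexed by the first and last $p/2$ modes.

**Theorem 3.2** (Sketches of Low Cut Rank)**.** *Fix $s\neq0$, let $p$ be even and sufficiently large, and let $d\ge3p/2$. Suppose a random linear sketch has $m$ rows, each of cut rank at most $r$. Suppose some decoder solves Problem 2, or its point query version, with $\varepsilon=1/4$ and probability $2/3$ on every tensor. Then*
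$$m^3r=\Omega(\rho^{p/2}),\qquad\text{where }\ \rho=\frac{3\max(1,4^s)}{2+4^s}>1 .$$

For comparison, our sketch for $s=0$ has cut rank at most $2P^2$. The tree sketches of [3], on which [1] is built, have at most quasi-polynomial cut rank, because removing $O(\log p)$ tree edges separates the two halves. Both lower bounds are proved in Appendix B.

## 4 Kernel Classification and Low Rank Tensor Classification

Let $(x_t,y_t)$, for $t\in[T]$, be examples with $y_t=\pm1$ and $\|x_t\|\le1$. Each $x_t\in\mathbb{R}^{d^p}$ is given as a sum of rank-one tensors, which includes the polynomial kernel. Define
$$w_*=\operatorname*{argmin}_w\ \frac1T\sum_t\ell(y_t\langle w,x_t\rangle)+\frac\lambda2\|w\|^2 .$$

**Theorem 4.1** (Heavy Orbits of the Classifier)**.** *Let $\ell$ be convex and $\beta$-smooth, and let $\kappa=\max(1,\beta/\lambda)$. For any order of the examples, Problem 1 on $w_*$ can be solved in one pass with probability $1-\delta$. The space, the query time and the time per arriving entry are* $\mathrm{poly}(\varepsilon^{-1}\kappa p\log(dT/\delta))$.

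The proof, in Appendix C, samples examples. We avoid the averaged online gradient descent of [1] because it need not approach $w_*$ in worst-case order.

To see this, take $d=p=\lambda=1$ and the smoothed hinge loss, which equals $(1-a)^2/2$ on $[0,1]$. Let $y_tx_t$ be $1$ in the first half of the stream and $0$ in the second. Then $w_*=1/3$. With steps of order $t^{-1/2}$, the iterates approach $1/2$ in the first half and $0$ in the second, so their average tends to $1/4$.

**Corollary 4.2** (Merged Weights of the Classifier)**.** *For $s\ne0$, both conclusions of Theorem 3.1 hold for Problem 2 on $w_*$, with examples of rank $O(p^2)$. This is so even for the logistic loss with $\lambda=1$ and $\|w_*\|\ge1/6$.*

## A Proofs for Section 2

We use a chain version of the recursive sketch of [3], built from the sketch of [20]. Let $m_0=1$. Let $S_1,\dots,S_p$ be independent, where $S_j$ is an $m_j\times m_{j-1}d$ matrix with 4-wise independent uniform entries $\pm m_j^{-1/2}$. The map $R$ applies each $S_j$ in turn, jointly to the previous output and to mode $j$.

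**Lemma A.1.** *For every $v$,*
$$\mathbb{E}\|Rv\|^2=\|v\|^2,\qquad \operatorname{Var}\|Rv\|^2\le\Big(\prod_j(1+2/m_j)-1\Big)\|v\|^4 .$$
*Moreover, $R$ can be applied to a real or complex rank-one tensor in one pass. The space and the time per entry are* $\mathrm{poly}(p,\max_jm_j,\log d)$.

*Proof.* For a fixed matrix $V$ and $S=S_j$,
$$\|SV\|_F^2=\|V\|_F^2+\sum_l\sum_{i\ne i'}S_{li}S_{li'}(VV^T)_{ii'}.$$
The sum has mean zero and variance at most $2\|V\|_F^4/m_j$. So step $j$ preserves the expected squared norm, and multiplies the expected fourth power by at most $1+2/m_j$.

For the last claim, write $R(x^1\otimes\cdots\otimes x^p)=A_p\cdots A_1$. Each $m_j\times m_{j-1}$ matrix $A_j$ is linear in $x^j$, so it can be accumulated entry by entry. ∎

**Proof of Theorem 2.1.** Let $\omega$ be a primitive $P$th root of unity. For $h\in\mathbb{F}_P^{pe}$, put $y(h)_i=\omega^{\langle h,c(i)\rangle}$, so that $y(h)^\alpha=\omega^{\langle h,c(\alpha)\rangle}$. Let $D_h$ multiply block $\alpha$ by this number.

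*Probes.* In case (a), take $\Lambda=R$ with $m_j=1000p$ for $j<p$ and $m_p=1000$. The variance in Lemma A.1 is below $0.005\|v\|^4$. Markov's inequality gives the first probe property, and Chebyshev's gives the second.

In cases (b) and (c), let $U(y)=\sum_\alpha u_\alpha y^\alpha$ and take $\Lambda u=U(y(h_0))$ for uniform $h_0$. The code is injective, so the random variables $y(h_0)^\alpha$ are orthonormal. Hence $\mathbb{E}|\Lambda u|^2=\|u\|^2$, which gives the first property. They also have modulus one, which gives the second.

In these two cases, $\Lambda u\cdot\overline{y(h_0)^\alpha}$ has mean $u_\alpha$ and variance at most $\|u\|^2$. A median of means of its real part solves point query.

*Correctness.* Fix a heavy block $\alpha$ and one round. Any other block shares its bucket with probability at most $\lceil P/B\rceil/P\le2/B$. By Markov's inequality, with probability at least $0.95$ the rest of the bucket has norm at most $\varepsilon\|u\|/50\le\|u_\alpha\|/50$.

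Assume this, and fix a bit position. With probability at least $0.97$, a probe has norm at least $(1/2-10/50)\|u_\alpha\|$ on the side containing $\alpha$, and at most $(10/50)\|u_\alpha\|$ on the other side. It then votes correctly. With $O(\log n_b)$ probes, all $n_b$ majorities are correct with probability $0.95$.

So each round decodes $\alpha$ with probability at least $0.9$. A Chernoff bound and a union bound over the at most $\varepsilon^{-2}$ heavy blocks give failure probability at most $\delta$. Each round decodes at most $B$ blocks, so the list has size at most $2B$. The row count follows from $n_b=O(p\log(dP))$.

*Updates.* Membership of $\alpha$ in $A=A(b,j,z)$ depends only on $\langle g,c(\alpha)\rangle$ and on one coordinate of $c(\alpha)$. Fourier inversion on $\mathbb{F}_P^2$ therefore writes $u_A$ as an explicit linear combination of $P^2$ vectors $D_hu$. It remains to compute $\Lambda D_hu$ when $u$ comes from a single update.

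- In case (a), $D_hu=\bigotimes_j(y(h)\circ x^j)$, where $\circ$ is the entrywise product. Lemma A.1 applies.
- In case (b), $\Lambda D_hu=U(y(h+h_0))$ and $U(y)=\prod_j\sum_ix^j_iy_i$.
- In case (c), we again need one value of $U$. For the update $x^{\otimes p}$ we have $u_\alpha=N_\alpha^{1-s}x^\alpha$, so
$$U(y)=(p!)^{1-s}\,[t^p]\prod_{i:\,x_i\ne0}\ \sum_{k=0}^p(k!)^{s-1}(t\,x_iy_i)^k .$$
We maintain this product modulo $t^{p+1}$ as the entries arrive. ∎

*Precision.* Suppose the input is rational, of length $L$. A nonzero $u$ then has norm at least $2^{-\mathrm{poly}(L,p)}$. The stored values are computed by division-free circuits of polynomial degree, and the votes have slack $\|u_\alpha\|/10$. Polynomially many bits of precision therefore suffice.

**Proof of Theorem 2.2.** The vector $M_s(v)$ depends linearly on the polynomial $\langle v,y^{\otimes p}\rangle$, and on nothing else. The polarization identity
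$$\prod_{j=1}^p\langle x^j,y\rangle=\frac1{2^pp!}\sum_{\sigma\in\{\pm1\}^p}\Big(\prod_j\sigma_j\Big)\Big\langle\sum_j\sigma_jx^j,\,y\Big\rangle^p$$
replaces one rank-one update by $2^p$ kernel updates. We feed these in turn to the algorithm of Theorem 2.1(c). ∎

## B Proofs for Section 3

### B.1 Isolation

The usual isolation lemma needs weights from a range that grows with the instance, which would make our degree superlinear. The following version is useful even for a constant range.

**Lemma B.1.** *Let $\mu$ be a distribution on $\prod_j\{0,\dots,\Delta_j\}$, and let $\theta_j\ge4$ for all $j$. Draw the $h_j$ independently and uniformly from $[Q]$, and let $\mu_h(X)\propto\mu(X)\prod_j\theta_j^{h_jX_j}$. With probability at least $0.9$,*
$$\max_X\mu_h(X)\ge2^{-80\sum_j\Delta_j/Q}.$$

*Proof.* Fix $j$, a threshold $t\in[\Delta_j]$, and all weights except $h_j$. Let $o$ be the odds of the event $X_j\ge t$ under $\mu_h$. If the event has probability $0$ or $1$, its indicator has entropy zero for every $h_j$.

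Otherwise, increasing $h_j$ by one multiplies $o$ by at least $\theta_j\geq 4$. An event of probability $q$ has entropy at most $2\sqrt{q(1-q)}\le2\min(o^{1/2},o^{-1/2})$ bits. Summing two geometric series of ratio $1/2$, the entropies for all values of $h_j$ total at most $8$. The expected entropy of the indicator is therefore at most $8/Q$.

These indicators together determine $X$, so subadditivity gives $\mathbb{E}\,H(\mu_h)\le8\sum_j\Delta_j/Q$. Now apply Markov's inequality and the bound $\max_X\mu_h(X)\ge2^{-H(\mu_h)}$. ∎

### B.2 Proof of Theorem 3.1

Take a formula as in Theorem 1.2, with $m$ clauses and variables $\xi_1,\dots,\xi_n$, where $n\le2m$. Write a unit clause as $l\vee l$. Choose the following parameters:

- $K>\Delta$ is a constant power of two with $K^{c_1-c_0}\ge2\Delta^2$.
- $Q$ is a positive integer, fixed at the end.
- $k\geq1$ is the least power of two above $6Q/|s|$, and $a=Kk$.

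**The polynomial.** There is one variable $y_l$ for each literal $l$, so $d=2n$. Draw $h_i$ for $i\in[n]$, and $h_l$ for each literal $l$, independently and uniformly from $[Q]$. Put $b_i=(1+1/a)^{h_i}$ and $b_l=(1+1/k)^{h_l}$. Define
$$f(y)=\prod_{i=1}^n\Big((b_iy_{\xi_i})^a+y_{\neg\xi_i}^a\Big)\prod_{\text{clauses }l\vee l'}\Big((b_ly_l)^k+(b_{l'}y_{l'})^k\Big).$$
This polynomial is homogeneous of degree $p=k(Kn+m)=O(Qm)$, and $p\ge d$.

**A low-rank tensor for $f$.** Let $\zeta$ be a primitive $2a$th root of unity. For $q\in\{k,a\}$,
$$Y^q+Z^q=\prod_{j=0}^{q-1}\big(Y-\zeta^{(2j+1)a/q}Z\big).$$
So $f$ is a product of $p$ complex linear forms. Replace $\zeta$ in these forms by an indeterminate $t$, and call the product $F(t;y)$. It has rational coefficients, and degree at most $D=2ap\le2p^2$ in $t$. Lagrange interpolation at $0,\dots,D$ gives
$$f(y)=\sum_{j=0}^DL_j(\zeta)\,F(j;y).$$

Since $a$ is a power of two, $1,\zeta,\dots,\zeta^{a-1}$ is a basis of $\mathbb{Q}(\zeta)$ over $\mathbb{Q}$. The polynomials $f$ and $F(j;\cdot)$ are rational. We may therefore replace each $L_j(\zeta)$ by its coefficient of $1$ in this basis.

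Each term is now a product of $p$ rational linear forms. Let $v$ be the sum of the corresponding rank-one tensors. It is computable in time $\mathrm{poly}(p)$ and satisfies $\langle v,y^{\otimes p}\rangle=f(y)$. Hence $u=M_s(v)$ has coordinates
$$u_\alpha=(p!)^{-s}(\alpha!)^s\,[y^\alpha]f .$$

**The monomials of $f$.** In expanding $f$, each variable factor selects one of its two literals, which we call *loaded*. Each clause factor also selects a literal. Let $z_l$ indicate that $l$ is loaded, and let $r_l$ count the clauses selecting $l$. Then
$$\alpha_l=az_l+kr_l,\qquad r_l\le\Delta<K,\qquad\sum_lr_l=m .$$
So $\alpha$ and $(z,r)$ determine each other.

Let $\nu(r)\in[1,2^m]$ be the number of clause selections that give $r$. Put $E_a=(1+1/a)^a$ and $E_k=(1+1/k)^k$, both of which lie in $[2,3)$. Every monomial that occurs has coefficient
$$[y^\alpha]f=\nu(r)\,E_a^{\sum_ih_iz_{\xi_i}}\,E_k^{\sum_lh_lr_l}\ \in\ [1,\,2^{6Qm}].\tag{1}$$

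For a loaded literal, $\alpha_l!/a!$ lies between $(Kk)^{kr_l}$ and $(2Kk)^{kr_l}$. For an unloaded literal, $\alpha_l!$ lies between $(k/3)^{kr_l}$ and $(\Delta k)^{kr_l}$. Multiplying over all literals,
$$\Delta^{-km}\ \le\ \frac{\alpha!}{(a!)^n\,k^{km}\,K^{k\sum_lz_lr_l}}\ \le\ \Delta^{km}.\tag{2}$$

**The largest coordinate encodes a good assignment.** Associate an assignment with $\alpha$: loaded literals are true if $s>0$, and false if $s<0$. Let $G(\alpha)=\sum_{l\text{ true}}r_l$. The assignment satisfies at least $G(\alpha)$ clauses.

The sum $\sum_lz_lr_l$ equals $G(\alpha)$ if $s>0$, and $m-G(\alpha)$ if $s<0$. In both cases, (1) and (2) show that any two monomials of $f$ satisfy
$$\frac{u_\alpha}{u_{\alpha'}}\le2^{6Qm}\,\Delta^{2|s|km}\,K^{|s|k\,(G(\alpha)-G(\alpha'))}.$$

Suppose that $c_1m$ clauses can be satisfied. Letting each satisfied clause select a true literal gives a monomial $\alpha'$ with $G(\alpha')\ge c_1m$. If $G(\alpha)\le c_0m$, our choices of $K$ and $k$ give
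$$u_\alpha/u_{\alpha'}\le2^{6Qm-|s|km}<1.$$
So every largest coordinate of $u$ encodes an assignment satisfying more than $c_0m$ clauses.

**The largest coordinate is heavy.** By (1), the distribution $u_\alpha^2/\|u\|^2$ has the form in Lemma B.1. Its coordinates are the $z_{\xi_i}$ and the $r_l$, with bases $E_a^2,E_k^2\ge4$. Their ranges total at most $n+2m\le4m$. Thus, with probability at least $0.9$,
$$\max_\alpha|u_\alpha|\ge2^{-160m/Q}\,\|u\| .$$

**Conclusion.** Run the supposed algorithm on $v$ with some $\varepsilon\le2^{-160m/Q}$. Read an assignment from each listed $\alpha$, by testing whether $\alpha_{\xi_i}\ge a$. Accept if one of these assignments satisfies more than $c_0m$ clauses. This never accepts a no-instance, and it accepts a yes-instance with probability at least $0.6$.

For (a), take $Q=\lceil160m/\log_2(1/\varepsilon)\rceil$. Then $p=O(m^2)$ and the whole procedure takes polynomial time, so NP = RP.

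For (b), suppose the algorithm takes time $2^{o(p)}(L/\varepsilon)^C$. Take $Q$ constant and $\varepsilon=2^{-\lceil160m/Q\rceil}$. Then $p=O(m)$ and the procedure takes time $2^{160Cm/Q+o(m)}$. For large enough $Q$, this contradicts Theorem 1.2. ∎

### B.3 Proof of Theorem 3.2

Let $n=p/2$, and label $3n$ of the coordinates by $[n]\times\mathbb{Z}_3$. For $a\in\mathbb{Z}_3^n$, let $e_a=\bigotimes_je_{(j,a_j)}$. We use tensors $\sum_{a,b}V_{ab}\,e_a\otimes e_b$, viewed as $3^n\times3^n$ matrices. The orbit $\alpha(a,b)$ of entry $(a,b)$ has $\alpha!=2^{|\{j:\,a_j=b_j\}|}$. We drop the common factor $(p!)^{-s}$ from $M_s$.

**The hard inputs.** Let $\pi(a)=a$ if $s>0$, and $\pi(a)=a+(1,\dots,1)$ if $s<0$. The $3^n$ orbits $\alpha(a,\pi(a))$ are distinct. Each has $(\alpha!)^{2s}=W$, where $W=\max(1,4^s)^n$.

Let $\Gamma$ have independent $N(0,\sigma^2)$ entries, where $\sigma^2=10^{-4}(\rho/9)^n$. Then
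$$\mathbb{E}\|M_s(\Gamma)\|^2=\sigma^2(6+3\cdot4^s)^n=10^{-4}W .$$
So $\|M_s(\Gamma)\|\le\sqrt W/10$ with probability at least $0.99$.

Draw $a$ uniformly, and compare the inputs $\Gamma$ and $\Gamma+e_a\otimes e_{\pi(a)}$. On the event above, the second input has merged norm at most $1.1\sqrt W$, and its coordinate $\alpha(a,\pi(a))$ is at least $0.9\sqrt W$.

Given $a$, a correct decoder distinguishes the two inputs with advantage at least $0.3$. For point query, compare the estimate with $\sqrt W/2$. For heavy hitters, test whether $\alpha(a,\pi(a))$ is listed. On input $\Gamma$ the list is independent of $a$, so this happens with probability $O(3^{-n})$.

**What the sketch sees.** Fix the sketch and restrict its rows to these matrices. Let $H_1,H_2,\dots$ be a basis of their span, orthonormal in the Frobenius inner product. There are at most $m$ of them, and each has rank at most $mr$.

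In this basis, the two sketches are Gaussian with covariance $\sigma^2I$. Their means differ by the vector $(H_l[a,\pi(a)])_l$. Their total variation distance is therefore at most $\sigma^{-1}\sum_l|H_l[a,\pi(a)]|$.

The sum $\sum_a|H_l[a,\pi(a)]|$ is the inner product of $H_l$ with a signed permutation matrix. It is at most the nuclear norm of $H_l$, and hence at most $\sqrt{mr}$. Averaging over $a$ and over the sketch gives
$$0.3\le\frac{m\sqrt{mr}}{3^n\sigma}=100\,\sqrt{m^3r/\rho^{\,n}}.\qquad∎$$

## C Proofs for Section 4

**Proof of Theorem 4.1.** Absorb $y_t$ into $x_t$. Rescale the objective so that $\ell$ is 1-smooth and $\lambda=1/\kappa$. Let $\bar x$ be the mean of the examples. Let $\psi=\ell'-\ell'(0)$, which is nondecreasing and 1-Lipschitz.

Let $R$ be the map of Lemma A.1 with every $m_j=m=O(p\kappa^2/\varepsilon^2)$. Let $S$ be an independent sketch from Theorem 2.1(a), with accuracy $\varepsilon/2$ and failure probability $0.01$.

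By reservoir sampling, choose $n=O(\kappa^2/\varepsilon^2)$ independent uniform examples $X_1,\dots,X_n$. Store only the images of $\bar x,X_1,\dots,X_n$ under $R$ and $S$. Below, "avg" averages over $j\in[n]$.

*Sampling error.* Let $\tilde w$ solve
$$\lambda w+\ell'(0)\bar x+\operatorname{avg}\psi(\langle X_j,w\rangle)X_j=0.\tag{3}$$
The left side is the gradient of a $\lambda$-strongly convex function. At $w_*$, it has mean zero and second moment at most $\|w_*\|^2/n$. So with probability $0.99$,
$$\|\tilde w-w_*\|\le10\kappa\|w_*\|/\sqrt n .$$

*Sketching error.* At query time, solve (3) with $R\bar x$ and $RX_j$ in place of $\bar x$ and $X_j$. Call the solution $z$, and define
$$\hat w=-\kappa\big(\ell'(0)\bar x+\operatorname{avg}\psi(\langle RX_j,z\rangle)X_j\big).$$
To compare $\hat w$ with $\tilde w$, put
$$d_j=\psi(\langle RX_j,z\rangle)-\psi(\langle X_j,\tilde w\rangle),\qquad \eta_j=\langle RX_j,R\tilde w\rangle-\langle X_j,\tilde w\rangle .$$
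Subtracting the two optimality conditions gives $\lambda(z-R\tilde w)=-\operatorname{avg}d_jRX_j$. Since $\psi$ is nondecreasing and 1-Lipschitz,
$$\operatorname{avg}d_j^2\le\operatorname{avg}d_j\big(\langle RX_j,z-R\tilde w\rangle+\eta_j\big)=-\lambda\|z-R\tilde w\|^2+\operatorname{avg}d_j\eta_j .$$
By Cauchy–Schwarz, $\operatorname{avg}d_j^2\le\operatorname{avg}\eta_j^2$. Lemma A.1 and polarization give $\mathbb{E}_R\,\eta_j^2\le(4p/m)\|\tilde w\|^2$ for $m\geq2p$. So with probability $0.99$,
$$\|\hat w-\tilde w\|\le\kappa\,(\operatorname{avg}d_j^2)^{1/2}\le20\kappa\sqrt{p/m}\,\|\tilde w\| .$$

*Decoding.* With suitable constants in $m$ and $n$, we obtain $\|\hat w-w_*\|\le\varepsilon\|w_*\|/5$. With probability $0.99$, we also have $\operatorname{avg}\|RX_j\|^2\le100$. The sketched problem then has condition number $O(\kappa)$. Gradient descent from zero solves it in polynomial time, accurately enough to keep the error below $\varepsilon\|w_*\|/4$.

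Every $\varepsilon$-heavy orbit of $w_*$ is then $\varepsilon/2$-heavy in $\hat w$. The vector $\hat w$ is independent of $S$, and $S\hat w$ is a known linear combination of the stored sketches. Decoding it therefore succeeds with overall probability at least $0.9$. Finally, run $O(\log(2/\delta))$ independent copies and keep the orbits listed by a majority. ∎

**Proof of Corollary 4.2.** Let $v$ be the tensor from Appendix B.2. Its squared norm can be computed from inner products of its factors, so we can scale it to a rational tensor $x$ with $1/2\le\|x\|\le1$. Let every example be $(x,+1)$.

The optimality condition is $w_*=x/(1+e^{\langle w_*,x\rangle})$. Hence $w_*=\theta x$ with $1/3\le\theta\le1/2$. It follows that $\|w_*\|\ge1/6$, and that $M_s(w_*)$ has the same heavy hitters as $M_s(v)$. ∎
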